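# Grokking as a Cutoff Phenomenon: Exact Learning Dynamics of In-Context Group Arithmetic in Wide Linear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can fit its training tasks long before it generalizes to new ones. We determine when, and how abruptly, this happens in a solvable model. One layer of linear attention learns in context the maps $a\mapsto ga$ of a finite group of order $n$. It has at least $2n^2$ isotropically initialized heads and is trained on $P$ fixed tasks by gradient flow on the cross-entropy, with weight decay $\lambda$. For every group, task set and context length we prove three results. (1) The training loss and the weight norm converge in time polynomial in $P\log n$. (2) After a time of this kind, the test loss equals $(1-1/Z(2\lambda t))\log n+O(1)$, where $Z$ is the heat trace of the random walk generated by the training tasks. The same factor gives the squared relative distance of the weights from their limiting subspace. (3) If the walk mixes slowly, the model groks at the mixing time, and it does so abruptly if and only if the walk has a cutoff. For addition modulo a prime $n$ with $1\ll P\ll\log n/\log\log n$ random shifts, we obtain the whole curve and the grokking time $P(n\sqrt P)^{2/(P-1)}/(4\pi\lambda)$. With polynomially many heads, the curves persist over polynomial times for Gaussian initialization, and for softmax attention over one example and a blank token. Our statements concern the loss, not top-1 accuracy.

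## 1 Introduction

Mainali and Teixeira (2025) solved the training dynamics of a linear transformer that learns a fixed set of commuting linear maps in context. Their solution assumes that the weights are diagonal in the common eigenbasis of the tasks from the start. In a separate experiment on modular arithmetic, they observed that the weight subspaces converge late, together with the test loss. They proposed that this explains grokking, the delayed generalization discovered by Power et al. (2022).

Their solvable model cannot test this proposal, because its subspaces are correct at initialization. The proposal also leaves two questions open. What sets the time at which the subspace converges? And why should the convergence be sudden?

We answer both questions in a model that joins the two parts of their paper. Modular shifts are commuting linear maps, so they can serve as the in-context tasks. We use many heads, remove the alignment assumption, and allow any finite group. The weights then evolve by the transition matrix of a random walk whose steps are the training tasks. Fitting those tasks takes only a short walk. Generalizing requires the walk to mix over the group.

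This gives, once the training tasks have been fitted,
$$\frac{\text{test loss}}{\log n}\;\approx\;(\text{subspace distance})^2\;\approx\;1-\frac1{Z(2\lambda t)},$$
where $Z-1$ is the uniform distance of the walk from stationarity. In this model, sudden grokking is the cutoff phenomenon of Markov chains (Diaconis, 1996).

### 1.1 Related Work

Nanda et al. (2023) found that grokked networks implement modular addition with Fourier features. He et al. (2024) showed experimentally that transformers trained on some modular tasks can solve unseen ones in context. Yunis et al. (2024) and Mehendale and Chopra (2026) observed that the rank of the weights falls at the transition. Our model produces these three behaviours in closed form.

On the theoretical side, Lyu et al. (2024) prove a transition from a kernel predictor to a KKT point of a margin problem, under large initialization and small weight decay. Mohamadi et al. (2024) separate kernel solutions from small-norm solutions for modular addition, without proving that training reaches the latter. Boursier et al. (2025) describe the slow phase as weight decay vanishes.

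Quantitative delays are available for linear models (Levi et al., 2024; Kim, 2026), including end-to-end guarantees for ridge regression (Xu et al., 2026). Pracher et al. (2026) develop a one-mode reduction for homogeneous networks. We know of no earlier published theorem that gives the full grokking curve of an attention model or identifies it with the mixing of a random walk. Our delay arises at a fixed initialization scale and a fixed fraction of the critical weight decay, and it is determined by the training set.

The reduced attention parametrization follows Ahn et al. (2023), Zhang et al. (2024) and Mainali and Teixeira (2025). Exact solutions from orthogonal initialization go back to Saxe et al. (2014). Gunasekar et al. (2017) solved matrix factorization with commuting measurements by a matrix exponential. Our generators need not commute. Our Lyapunov function is the usual potential of entropic mirror descent.

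The criterion for cutoff in uniform distance is due to Chen and Saloff-Coste (2008). Cutoff on random abelian Cayley graphs was proved by Hough (2017) and Hermon and Olesker-Taylor (2021), and we borrow their device of lifting the walk to a lattice. To compare time-dependent walks with the simple walk, we use singular values as in Saloff-Coste and Zúñiga (2007), together with the Dirichlet quotient of Agmon and Nirenberg (1967).

## 2 Model Setup

### 2.1 Linear Transformer Architecture

A prompt contains $N\ge1$ pairs $(x_i,y_i)\in\mathbb R^n\times\mathbb R^n$ and a query $x_q$. Head $h$ has a value matrix $p_h$ and a query–key matrix $q_h$, both $n\times n$. The logits are
$$z=\sum_{h=1}^H p_h\Big(\frac1N\sum_{i=1}^N y_ix_i^\top\Big)q_hx_q. \tag{1}$$
Each summand is the reduced predictor of Mainali and Teixeira, in which values read labels and scores read inputs. We regard $\theta_h=(p_h,q_h^\top)$ as a vector in $\mathbb R^{2n^2}$, and $|\cdot|$ denotes the Euclidean or Frobenius norm.

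### 2.2 Embedding and Task Setup for In-Context Group Arithmetic

Let $G$ be a group of order $n\ge8$, with elements embedded as one-hot vectors $e_a$. Task $g\in G$ is the linear map $W_ge_a=e_{ga}$. Its prompts have $x_i=e_{a_i}$, $y_i=W_gx_i$ and $x_q=e_{a_q}$, where the $a$'s are independent and uniform. The target is $y_q=W_gx_q$. For $G=\mathbb Z_n$, the model must infer a shift from the context and add it to the query.

Let $\mathcal L_g$ be the expected cross-entropy on task $g$. Fix a nonempty training set $S\subseteq G$ of size $P$, and write $\operatorname{avg}_s$ for the average over $S$. Define
$$\mathcal L_{\rm train}=\operatorname{avg}_s\mathcal L_s,\qquad \mathcal L_{\rm test}=\frac1n\sum_{g\in G}\mathcal L_g .$$
Uniform guessing has loss $\log n$.

### 2.3 Training Procedure and Observables

Training is gradient flow with weight decay:
$$\dot\theta=-n^2\nabla\mathcal L_{\rm train}-\lambda\theta. \tag{2}$$
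In this unit of time, the origin is linearly unstable exactly when $\lambda<1$. We fix $\lambda\in(0,\frac12]$ and $\alpha>0$. Constants $C$, $c$ and those implicit in $O(\cdot)$ depend only on $\lambda$ and $\alpha$, unless stated otherwise.

Except in Theorem 5, the initialization is *isotropic*:
$$\sum_h\theta_h(0)\theta_h(0)^\top=\alpha I. \tag{3}$$
This is orthogonal initialization across heads, and it requires $H\ge2n^2$. It contains no information about $G$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $\theta_h^\circ=(\Pi p_h,\Pi q_h^\top)$. The remaining part of $\theta_h$ will simply decay as $e^{-\lambda t}$. We define the *subspace distance* by
$$\mathrm{Dist}^2=\frac{\sum_h\operatorname{dist}(\theta_h^\circ,\mathcal K)^2}{\sum_h|\theta_h^\circ|^2},\qquad \mathcal K=\{(A,A):AW_g=W_gA\text{ for all }g\}.$$
For cyclic $G$, the subspace $\mathcal K$ consists of the balanced weights that are diagonal in the Fourier basis. This is the analogue of the alignment assumed by Mainali and Teixeira. We do not use their empirical subspace metric, because it vanishes on invertible matrices.

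We also track $\mathrm{srank}=|\Theta^\circ|^2/\|\Theta^\circ\|_{\rm op}^2$, the stable rank of the matrix $\Theta^\circ$ with columns $\theta_h^\circ$.

## 3 Theory

**The task graph.** Set
$$J_g=\begin{pmatrix}0&W_g\\W_g^\top&0\end{pmatrix},\qquad L=I-\operatorname{avg}_sJ_s,\qquad Z(\tau)=\operatorname{tr}e^{-\tau L}.$$
The matrix $L$ is the Laplacian of the bipartite graph on two copies of $G$ that joins $a$ to $sa$ for each $s\in S$. We call it the *task graph*, and write $0=\gamma_1\le\gamma_2\le\cdots$ for the eigenvalues of $L$.

The kernel $e^{-\tau L}$ of simple random walk has constant diagonal, so
$$Z(\tau)-1=\max_{v,w}\big|2n\,e^{-\tau L}(v,w)-1\big|.$$
For a connected task graph, we define the uniform mixing time by $Z(\tau_{\rm mix})=2$.

**Exact solution.** The flow (2) closes on a single $2n\times2n$ matrix. Let
$$r(f)=\frac n{e^f+n-1}.$$

**Theorem 1.** *Assume (3). Let $U(t)$ solve*
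$$\dot U=(M-\lambda)U,\quad U(0)=I,\qquad M=\operatorname{avg}_s\,r(f_s)J_s,\qquad f_g=\frac\alpha{2n}\operatorname{tr}(J_gUU^\top). \tag{4}$$
*For every context length and every prompt of every task $g$, the logits at time $t$ are*
$$z=f_g(t)\,\Pi y_q .$$
*Put $u(t)=\int_0^t\operatorname{avg}_s r(f_s)\,dt'$. Then $Q=e^{\lambda t-u}U$ is the transition matrix of the walk on the task graph that crosses the edge labelled $s$ at rate $r(f_s(t))/P$. Moreover,*
$$1-\mathrm{Dist}^2=\frac{n-1}{\mathrm{srank}}=\frac1{|Q|^2}. \tag{5}$$

The rates of this walk depend on its own history, and the matrices $M(t)$ generally do not commute. The main work is to show that it nevertheless behaves like simple random walk.

**The grokking curve.** Define $f_*$ by $r(f_*)=\lambda$, so that $f_*=\log n+O(1)$. The loss at margin $f_*$ is
$$\mathcal L_\infty=-\log(1-\lambda+\lambda/n)\le2\lambda .$$

**Theorem 2.** *Assume (3). The following hold for every $G$, $S$ and $N$.*

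*(i) For $t\ge CP\log^2n$,*
$$|\mathcal L_{\rm train}-\mathcal L_\infty|+\Big|\frac{|\Theta^\circ|^2}{2n(n-1)}-f_*\Big|\le C\sqrt{P/t}\,\log n .$$

*(ii) For $t\ge CP\log^2n$,*
$$\mathcal L_{\rm test}=\mathrm{Dist}^2\cdot\log n+O(1).$$

*(iii) For $t\ge t_0:=CP^3\log^{19}n$, we have $|Q|^2=(1+O(1/\log n))\,Z(2\lambda t)$. Consequently,*
$$\mathcal L_{\rm test}(t)=\Big(1-\frac1{Z(2\lambda t)}\Big)\log n+O(1). \tag{6}$$

*(iv) If the task graph is connected, then for $t\ge CP\log^2n$ and every $g\in G$,*
$$|\mathcal L_g-\mathcal L_\infty|\le C\sqrt{P/t}\,\log n+\frac{C\log^2n}{\gamma_2t}.$$

We have not optimized the exponents in $t_0$.

Parts (i) and (ii) prove the proposal of Mainali and Teixeira in this model. After the training tasks are fitted, the weight norm is essentially constant, and the test loss falls as the weights move into $\mathcal K$. Part (iii) gives the speed of that motion. It also supplies a progress measure that needs no test data: the stable rank is proportional to $Z(2\lambda t)$, so it keeps falling while the test loss is flat. Part (iv) shows that boundedly many tasks forming an expander allow only a polylogarithmic delay.

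**Timing and abruptness.** A sequence of walks has a *cutoff* in uniform distance if $Z(c\,\tau_{\rm mix})$ tends to $\infty$ for every $c<1$ and to $1$ for every $c>1$.

**Corollary 3.** *Assume (3). Consider connected task graphs with $n\to\infty$ and $\tau_{\rm mix}/(P^3\log^{19}n)\to\infty$. Let $T=\tau_{\rm mix}/(2\lambda)$. Then $\mathcal L_{\rm train}(cT)-\mathcal L_\infty\to0$ for every fixed $c>0$, while $\mathcal L_{\rm test}(T)/\log n\to\frac12$. The following are equivalent:*

1. *Grokking is abrupt: $\mathcal L_{\rm test}(cT)/\log n$ tends to $1$ for $0<c<1$ and to $0$ for $c>1$.*
2. *Simple random walk on the task graph has a cutoff.*
3. *$\gamma_2\tau_{\rm mix}\to\infty$.*

## 4 Applications to Modular Addition and Non-linear Attention

**Modular addition.** For random training shifts, the curve (6) can be computed.

**Theorem 4.** *Assume (3). Let $G=\mathbb Z_n$ with $n\to\infty$ prime, and let $S$ be a uniformly random set of $P$ shifts.*

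*(a) Suppose that $P\to\infty$ and $P=o(\log n/\log\log n)$. Set*
$$T_*=\frac{P}{4\pi\lambda}\big(n\sqrt P\big)^{2/(P-1)}.$$
*Then, in probability,*
$$\sup_{t\ge t_0}\left|\frac{\mathcal L_{\rm test}(t)}{\log n}-\frac1{1+(t/T_*)^{(P-1)/2}}\right|\to0 .$$

*(b) Suppose that $P\ge3$ is fixed. Then $\tau_{\rm mix}/n^{2/(P-1)}$, its reciprocal and $\gamma_2\tau_{\rm mix}$ are all bounded in probability. Grokking therefore occurs at a time of order $n^{2/(P-1)}$ and is gradual.*

For example, three shifts are fitted in time of order $\log^2n$, but generalization takes time of order $n$. Adding tasks makes the transition both earlier and sharper. In (a), its relative width is of order $1/P$.

**Gaussian initialization and softmax.** Neither exact isotropy nor linearity of the attention is essential. Consider one-example prompts preceded by a blank token with zero embedding. Softmax attention over these two tokens gives
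$$z=4\sum_h\frac{\exp(x_1^\top q_hx_q)}{1+\exp(x_1^\top q_hx_q)}\;p_hy_1. \tag{7}$$
The readout factor $4$ matches the slope of (1) at zero score.

**Theorem 5.** *Let $t_1\ge1$ and $H\ge(nt_1)^C$. Initialize all weights independently from $\mathcal N(0,\alpha/H)$. Train by (2) either the linear model (1), with any $N$, or the softmax model (7). With probability at least $1-1/n$, for all $t\in[1,t_1]$, every $\mathcal L_g$ and $\mathrm{Dist}^2$ are within $1/n$ of their values in the exact solution of Theorem 1.*

In particular, a randomly initialized softmax layer (7) of size polynomial in $n$ groks modular addition along the curve of Theorem 4.

## 5 Discussion

In this model, grokking is governed by the geometry of the training tasks. Weight decay keeps the residuals near $\lambda$, and the residuals drive a diffusion along the task graph. The margin on task $g$ is proportional to the probability that this diffusion is at $g$. Margins equalize quickly among neighbouring vertices, which suffices for the training loss. They equalize across the group only at the mixing time. Estimates for random walks on groups thus become estimates for learning curves.

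The results have several limits. They use one layer, the reduced parametrization, gradient flow on the expected loss of each training task, and polynomially many heads. The softmax theorem covers one-example prompts.

The results also concern the cross-entropy. In the exact solution on a connected task graph, every margin is positive for $t>0$, so an exact argmax is already correct. On the plateau, however, almost every task gives the correct answer a probability of only $n^{-1+o(1)}$. We do not determine when top-1 accuracy rises from Gaussian initialization, or whether the same law holds with a bounded number of heads.

## Appendix A. Proofs

For the solution of (4), write $r_s=r(f_s)$ and $\bar r=\operatorname{avg}_sr_s$. Let $\Omega=\mathbf 1\mathbf 1^\top/2n$ be the projection onto constants in $\mathbb R^{2n}$, and set
$$X=\alpha UU^\top,\qquad \nu=\frac{\operatorname{tr}X}{2n},\qquad m=\frac{\operatorname{tr}(\Omega X)}{2n},\qquad \kappa_g=\nu-f_g .$$

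### A.1 Exact Solution: Proof of Theorem 1

**The reduced equation.** Since $r$ is smooth and bounded, (4) has a global solution. The entries of $M$ are nonnegative, hence so are those of $U$ and $X$. Also $X\succeq0$ and $J_g\preceq I$. Therefore
$$0\le f_g\le\nu,\qquad 0<r_s\le1 .$$
We have $\dot Q=-\operatorname{avg}_sr_s(I-J_s)\,Q$, which is the equation of the stated walk. In particular, $Q$ is doubly stochastic and $\|Q\|_{\rm op}=1$. It follows that
$$m=\frac\alpha{2n}e^{2u-2\lambda t},\qquad \|X\|_{\rm op}=2nm,\qquad \nu=m|Q|^2. \tag{A1}$$

**Lifting to the weights.** Let $\mathfrak A$ be the algebra of $2\times2$ block matrices whose blocks lie in the span of the $W_g$. It contains $J_g$, $\Omega$, $U$ and $X$. Since $\operatorname{tr}(W_g^\top W_{g'})=n\mathbf 1_{g=g'}$, the upper right block of $X$ is $\sum_gf_gW_g$.

The maps $A\mapsto W_gAW_g^\top$ form an orthogonal representation of $G$ on $\Pi\mathbb R^{n\times n}$. Its character is $(\operatorname{tr}W_g-1)\operatorname{tr}W_g=(n-1)\operatorname{tr}W_g$, so it consists of $n-1$ copies of $g\mapsto W_g$. Substituting it for $W_g$ in each block gives a representation $\pi$ of $\mathfrak A$ on the centred weights. It respects transposes and satisfies
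$$\operatorname{tr}\pi(Y)=(n-1)\operatorname{tr}Y,\qquad \|\pi(Y)\|_{\rm op}=\|Y\|_{\rm op}. \tag{A2}$$

Define a candidate trajectory by $\theta_h^\circ(t)=\pi(U(t))\theta_h^\circ(0)$, with $\theta_h-\theta_h^\circ$ decaying as $e^{-\lambda t}$. By (3), the operator $\sum_h\theta_h\theta_h^\top$ equals $\pi(X)$ on the centred weights and $\alpha e^{-2\lambda t}I$ on their complement. Its off-diagonal block gives
$$\sum_hp_h[i,j]\,q_h[a,a']=\sum_{g'}f_{g'}\,(\Pi W_{g'})[i,a']\;W_{g'}[j,a].$$
For $j=ga$, only $g'=g$ contributes. Hence every context example of task $g$ produces the same logits, $f_g\Pi y_q$.

**Verification.** For these logits, direct calculation gives $y_q-\operatorname{softmax}(z)=r(f_g)\Pi y_q$. Averaging over the uniform $a_i$ and $a_q$,
$$-n^2\nabla_{p_h}\mathcal L_g=r(f_g)\,\Pi W_gq_h^\top W_g^\top,\qquad -n^2\nabla_{q_h^\top}\mathcal L_g=r(f_g)\,\Pi W_g^\top p_hW_g. \tag{A3}$$
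Thus the right side of (2) is $\pi(M)\theta_h^\circ-\lambda\theta_h$, which is the derivative of the candidate. By uniqueness, the candidate is the gradient flow.

Finally, $\pi(\Omega)$ is the orthogonal projection of the centred weights onto $\mathcal K$. By (A2), $1-\mathrm{Dist}^2=m/\nu$ and $|\Theta^\circ|^2=2n(n-1)\nu$. Together with (A1), this proves (5). ∎

### A.2 Convergence on the Training Tasks

**Lemma 6.** *For all $t\ge0$,*
$$c/n\le m\le\nu\le C\log n,\qquad |u-\lambda t|\le C\log n. \tag{A4}$$
*Also $\operatorname{avg}_s\kappa_s\le C\log^2n/t$. There is $\Delta=CP\log^2n\ge P$ such that, for $t\ge\Delta$ and $s\in S$,*
$$0\le\kappa_s\le\frac\Delta{2t},\qquad |f_s-f_*|\le\sqrt{\Delta/t}. \tag{A5}$$

*Proof.* The function $\phi(f)=\int_{f_*}^f(\lambda-r)$ is convex and nonnegative. Put
$$\mathcal E=\operatorname{avg}_s\big(\phi(f_s)+\lambda\kappa_s\big),\qquad V=\nu-f_*\log m .$$
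From $\dot X=(M-\lambda)X+X(M-\lambda)$ we obtain
$$\dot{\mathcal E}=-\tfrac1n\operatorname{tr}\big((M-\lambda)X(M-\lambda)\big)\le0,$$
as well as $\dot\nu=2(\operatorname{avg}_sr_sf_s-\lambda\nu)$ and $\dot m=2(\bar r-\lambda)m$. By convexity of $\phi$,
$$\tfrac12\dot V=-\operatorname{avg}_s\big[(\lambda-r_s)(f_s-f_*)+\lambda\kappa_s\big]\le-\mathcal E .$$
Now $V(0)=\alpha+f_*\log(2n/\alpha)$, and $V\ge\nu-f_*\log\nu\ge f_*(1-\log f_*)$. Since $\mathcal E$ is nonincreasing,
$$\mathcal E(t)\le\frac{V(0)-V(t)}{2t}\le\frac{C\log^2n}t .$$
This bounds $\operatorname{avg}_s\kappa_s$, and it bounds each $\kappa_s$ and $\phi(f_s)$ at the cost of a factor $P$.

Suppose $|f-f_*|\le1$. Since $|(\log r)'|\le1$ and $e^{f_*}\ge n$,
$$\phi''(f)=r(f)\frac{e^f}{e^f+n-1}\ge\frac\lambda{e(1+e)} .$$
By convexity, $\phi$ is bounded below by a positive constant outside this interval. This proves (A5).

The inequality $V(t)\le V(0)$ gives $m\ge m(0)e^{-\alpha/f_*}\ge c/n$. Further,
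$$\lambda\nu=\mathcal E+\lambda f_*+\operatorname{avg}_s\int_{f_*}^{f_s}r\;\le\;\mathcal E(0)+\lambda f_*+ne^{-f_*}\le C\log n,$$
because $\mathcal E(0)=\phi(0)+\lambda\alpha\le f_*+\lambda\alpha$. The bound on $u-\lambda t$ now follows from (A1). ∎

### A.3 Comparison with Simple Random Walk

The next lemma shows that arbitrary early rates have little effect on the heat trace, provided that the rates equalize at speed $1/u$. It assumes no commutativity, and its constants are absolute.

**Lemma 7.** *Let $d=2n$ and $\Delta\ge P$. Let $\rho_s(u)\ge0$ be continuous, with $\operatorname{avg}_s\rho_s=1$ and $|\rho_s(u)-1|\le\Delta/u$ for $u\ge\Delta$. Let*
$$Q'=-L_uQ,\qquad Q(0)=I,\qquad L_u=\operatorname{avg}_s\rho_s(u)(I-J_s).$$
*Then, for $u\ge\Delta^3\log^{13}d$,*
$$\Big|\log\frac{|Q(u)|^2}{Z(2u)}\Big|\le\frac C{\log d}.$$

*Proof.* Put $\varepsilon=1/\log^2d$, $\omega=\Delta/u$ and $D=L_u-L$. We always have $0\preceq L_u\preceq PL$. For $u\ge\Delta$ we have $-\omega L\preceq D\preceq\omega L$.

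By Jensen's inequality and $Z\ge1$, for all $\zeta\ge0$,
$$d^{-\zeta}Z(\tau)\le Z((1+\zeta)\tau)\le Z(\tau). \tag{A6}$$
It therefore suffices to compare with $Z$ at times $2u(1\pm C\varepsilon)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Q(u)$.

*Upper bound.* The $j$-th exterior power of $Q$ solves a linear equation with a symmetric generator. The largest eigenvalue of that generator is minus the sum of the $j$ smallest eigenvalues of $L_u$. Hence, for every $j$,
$$\prod_{i\le j}\sigma_i\le\prod_{i\le j}e^{-\tilde u\gamma_i},\qquad \tilde u=\int_\Delta^u\Big(1-\frac\Delta{u'}\Big)du'\ge(1-\varepsilon)u .$$
Weak majorization is preserved by increasing convex functions (Bhatia, 1997, §II.3). Applying $x\mapsto e^{2x}$ to the logarithms gives
$$|Q|^2=\sum_i\sigma_i^2\le Z(2(1-\varepsilon)u).$$

*Lower bound.* Let $u_0=\Delta^2/\varepsilon^2$. Fix an index $i$ with $\gamma:=\gamma_i\le\varepsilon^6/\Delta^3$, and a unit vector $v_0$ in the span of the first $i$ eigenvectors of $L$. Write $v=Qv_0$, $w=v-v_0$ and $\|w\|_L^2=\langle Lw,w\rangle$. We bound $|v|$ from below in three steps.

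First, $v$ hardly moves before time $u_0$. By Cauchy–Schwarz for the form $L_u$,
$$(|w|^2)'=-2\langle L_uw,w\rangle-2\langle L_uv_0,w\rangle\le\tfrac12\langle L_uv_0,v_0\rangle\le\tfrac12P\gamma .$$
Thus $|w(2\Delta)|^2\le P\gamma\Delta$, and $|w|\le\varepsilon^2$ on $[0,u_0]$.

Second, we find a time at which $v$ has nearly its original energy. On $[2\Delta,u_0]$ we have $\omega\le\frac12$. Using $|Lv_0|\le\gamma$ and $\|v_0\|_L\le\sqrt\gamma$, the same identity gives
$$(|w|^2)'\le-\|w\|_L^2+2\omega\sqrt\gamma\,\|w\|_L+2\gamma|w|\le-\tfrac12\|w\|_L^2+2\omega^2\gamma+2\gamma\varepsilon^2 .$$
Integrating,
$$\tfrac12\int_{2\Delta}^{u_0}\|w\|_L^2\le P\gamma\Delta+\gamma\Delta+2\gamma\varepsilon^2u_0\le4\gamma\varepsilon^2u_0 .$$
So there is $u_1\in[u_0/2,u_0]$ with $\|w(u_1)\|_L\le4\varepsilon\sqrt\gamma$. The Dirichlet quotient $\Lambda=\|v\|_L^2/|v|^2$ then satisfies $\Lambda(u_1)\le(1+C\varepsilon)\gamma$.

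Third, the quotient stays small after $u_1$. With $x=v/|v|$,
$$\Lambda'=-2|(L-\Lambda)x|^2-2\langle(L-\Lambda)x,Dx\rangle\le\tfrac12|Dx|^2\le\omega^2\Lambda .$$
The last step uses $(I-J_s)^2=2(I-J_s)$, which gives $|Dx|^2\le\omega^2\operatorname{avg}_s|(I-J_s)x|^2=2\omega^2\Lambda$.

For $u\ge u_1$ we have $\omega\le2\varepsilon^2$, and $\int_{u_1}^\infty\omega^2\le2\varepsilon^2$. Hence $\Lambda\le(1+C\varepsilon)\gamma$ there, and
$$(\log|v|^2)'\ge-2(1+\omega)\Lambda\ge-2(1+C\varepsilon)\gamma .$$
This holds for every unit $v_0$ in an $i$-dimensional space. By the min–max principle,
$$\sigma_i^2\ge(1-\varepsilon^2)^2e^{-2(1+C\varepsilon)\gamma_iu}.$$

The eigenvalues above $\varepsilon^6/\Delta^3$ contribute at most $d\,e^{-2\log d}=1/d$ to $Z(2(1+C\varepsilon)u)$. Since $Z\ge1$,
$$|Q|^2\ge(1-\varepsilon^2)^2(1-1/d)\,Z(2(1+C\varepsilon)u).$$
Applying (A6) to both bounds completes the proof. ∎

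### A.4 Loss Analysis: Proofs of Theorem 2 and Corollary 3

By Theorem 1,
$$\mathcal L_g=\log(e^{f_g}+n-1)-f_g,$$
which is a $1$-Lipschitz function of $f_g$.

**Part (i)** follows from (A5) and $|\Theta^\circ|^2=2n(n-1)\nu$.

**Part (ii).** For $t\ge\Delta$, (A5) gives $\nu=\log n+O(1)$. Since $0\le f_g\le\nu$, we have $\mathcal L_g=\log n-f_g+O(1)$ for every $g$.

Let $v_\pm=(\mathbf 1,\pm\mathbf 1)/\sqrt{2n}$. Then $Mv_\pm=\pm\bar rv_\pm$, and $\frac1n\sum_gJ_g=v_+v_+^\top-v_-v_-^\top$. Therefore
$$\frac1n\sum_gf_g=m-\frac\alpha{2n}e^{-2u-2\lambda t}=(1-\mathrm{Dist}^2)\,\nu+O(1/n).$$
Averaging the expression for $\mathcal L_g$ proves (ii).

**Part (iii).** The clock $u(t)$ is strictly increasing, unbounded by (A4), and at most $t$. In this clock, $Q$ solves the equation of Lemma 7 with $\rho_s=r_s/\bar r$.

For $u\ge\Delta$, (A5) gives $|f_s-f_{s'}|\le\Delta/(2u)$ for all $s,s'\in S$. Since $|(\log r)'|\le1$,
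$$|\rho_s-1|\le e^{\Delta/2u}-1\le\Delta/u .$$
By (A4), Lemma 7 applies for $t\ge t_0$, and $u=\lambda t\,(1+O(\log n/t))$. By (A6), replacing $Z(2u)$ with $Z(2\lambda t)$ costs a factor $1+O(\log^2n/t)$. This proves the estimate on $|Q|^2$. Equation (6) follows from it, (5) and (ii).

**Part (iv).** We have $I-J_g\preceq2(I-\Omega)\preceq2L/\gamma_2$. Taking the trace against $X$ gives $\kappa_g\le2\operatorname{avg}_s\kappa_s/\gamma_2$. Now apply Lemma 6. ∎

**Proof of Corollary 3.** For fixed $c>0$, we have $cT/t_0\to\infty$. Theorem 2 then gives the first assertions and the equivalence of 1 and 2.

For $\tau'\ge\tau$, we have $Z(\tau')-1\le e^{-\gamma_2(\tau'-\tau)}(Z(\tau)-1)$. Since $Z(\tau_{\rm mix})=2$, statement 3 implies statement 2. Conversely, $Z(2\tau_{\rm mix})\ge1+e^{-2\gamma_2\tau_{\rm mix}}$, so 2 implies 3. ∎

### A.5 Random Shifts: Proof of Theorem 4

We may draw the shifts $s_1,\dots,s_P$ independently, since they are distinct with probability $1-o(1)$. Put $k=P-1$ and $b=(s_\mu-s_P)_{\mu\le k}$, which is uniform on $\mathbb Z_n^k$. For $\vartheta\in\mathbb R^k$, set $\vartheta_P=0$ and
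$$\beta(\vartheta)=\frac1P\sum_{\mu=1}^Pe^{i\vartheta_\mu},\qquad \psi_\tau(\vartheta)=2e^{-\tau}\cosh(\tau|\beta(\vartheta)|).$$
The eigenvalues of $L$ are $1\pm|\beta(2\pi jb/n)|$ for $j\in\mathbb Z_n$. In terms of the Fourier coefficients of $\psi_\tau$,
$$Z(\tau)=\sum_{j\in\mathbb Z_n}\psi_\tau(2\pi jb/n)=n\sum_{v\in\mathbb Z^k}\hat\psi_\tau(v)\,\mathbf 1\{v\cdot b\equiv0\bmod n\}. \tag{A7}$$

Expanding the hyperbolic cosine in powers of $|\beta|^2$ shows that these coefficients are nonnegative and symmetric, with sum $1+e^{-2\tau}$. It also shows that their mass on $|v|_1\ge R$ is at most $2\Pr(\mathrm{Poisson}(\tau)\ge R)$.

**Mass on sublattices.** On $[-\pi,\pi]^k$,
$$1-|\beta|\ge\frac{1-|\beta|^2}2=\frac1{P^2}\sum_{\mu<\mu'}\big(1-\cos(\vartheta_\mu-\vartheta_{\mu'})\big)\ge\frac{|\vartheta|^2}{5P^2}.$$
Hence $\psi_\tau\le2\exp(-\tau|\vartheta|^2/5P^2)$. Average this over the grid of mesh $2\pi/\ell$, and bound each one-dimensional sum by its central term plus an integral. For every integer $\ell\ge2$, this gives
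$$\sum_{v\in\ell\mathbb Z^k}\hat\psi_\tau(v)\le2\Big(\frac1\ell+\frac P{\sqrt\tau}\Big)^k. \tag{A8}$$

**Mass at the origin.** If $\tau\to\infty$ with $\tau\ge P^{12}$, then
$$\hat\psi_\tau(0)=(1+o(1))\,\sqrt P\,(2\pi\tau/P)^{-k/2}. \tag{A9}$$
Indeed, on $|\vartheta|\le\tau^{-1/3}$, the formula for $1-|\beta|^2$ gives
$$1-|\beta|=\frac{1+O(\tau^{-2/3})}{2P}\;\vartheta^\top\big(I-\mathbf 1\mathbf 1^\top/P\big)\vartheta .$$
The matrix here has determinant $1/P$, so the Gaussian integral yields the right side of (A9). The error in the exponent changes it by a factor $1+O(k\tau^{-2/3})$.

That Gaussian has second moment at most $P^3/\tau$, so all but $o(1)$ of its mass lies in the region. Outside the region, $\psi_\tau\le2\exp(-\tau^{1/6}/5)=o(\tau^{-k})$. The term $e^{-\tau(1+|\beta|)}$ is likewise negligible.

**Part (a).** Fix $x\in\mathbb R$ and take $\tau=2\lambda T_*e^{2x/k}$. Then $\tau=n^{o(1)}$, and $\tau$ exceeds every fixed power of $\log n$. We divide the sum (A7) into four parts. Note that $\Pr(v\cdot b\equiv0)=1/n$ unless $v\equiv0$ modulo $n$.

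1. The term $v=0$ tends to $e^{-x}$, by (A9).

2. The terms with $|v|_1>2\tau$ have total expectation at most
$$2\Pr(\mathrm{Poisson}(\tau)\ge2\tau)+2n\Pr(\mathrm{Poisson}(\tau)\ge n)=o(1).$$

3. Consider the nonzero $v$ with $|v|_1\le2\tau$ whose coordinates have a common factor. By (A8), their total expectation is at most
$$\sum_{2\le\ell\le2\tau}2\Big(\frac1\ell+\frac P{\sqrt\tau}\Big)^k\le2\sum_{\ell\ge2}\Big(\frac3{2\ell}\Big)^k+4\tau\Big(\frac{3P}{\sqrt\tau}\Big)^k=o(1).$$

4. The remaining $v$ are primitive. They carry Fourier mass $1+o(1)$, so their contribution has expectation $1+o(1)$. If two of them satisfy $v'\ne\pm v$, they have a nonzero $2\times2$ minor of size at most $4\tau^2<n$. They are then linearly independent modulo $n$, and their indicators are independent. By Parseval's identity and $\psi_\tau^2\le2\psi_{2\tau}$, the variance of this part is at most
$$2n\sum_v\hat\psi_\tau(v)^2\le4n\,\hat\psi_{2\tau}(0)=(4+o(1))\,e^{-x}2^{-k/2}\to0 .$$

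Thus $1-1/Z(\tau)\to1/(1+e^x)$ in probability. Both sides are monotone in $x$ with values in $[0,1]$, and the limit is continuous with limits $1$ and $0$ at the two ends. The convergence is therefore uniform in $x$. Equation (6) proves (a).

**Part (b).** Constants may now depend on $P$. By (A7) and (A9), $Z(\tau)\ge cn\tau^{-k/2}$ for large $\tau$. Hence $\tau_{\rm mix}\ge cn^{2/k}$.

For $j\ne0$, the vector $jb$ is uniform. So (A8) with $\ell=n$ gives
$$\mathbb E[Z(\tau)-1]\le e^{-2\tau}+2n\Big(\frac1n+\frac P{\sqrt\tau}\Big)^k .$$
Since $k\ge2$, Markov's inequality yields $\limsup_n\Pr(\tau_{\rm mix}>Kn^{2/k})\le2(P/\sqrt K)^k$.

Finally, by the pigeonhole principle, some $j\ne0$ has every $jb_\mu/n$ within $Cn^{-1/k}$ of an integer. Thus $\gamma_2\le Cn^{-2/k}$. ∎

### A.6 Gaussian Initialization and Softmax: Proof of Theorem 5

Write $\mathrm{poly}$ for a factor $(nt_1)^C$ whose exponent may change from line to line. The exponent in the lower bound on $H$ is chosen last.

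**A nearby exact solution.** Let $\Theta$ have columns $\theta_h(0)$, and let $\Theta_c$ be obtained by subtracting the mean column. Set
$$\Theta^*=\sqrt\alpha\,(\Theta_c\Theta_c^\top)^{-1/2}\Theta_c .$$
Its columns satisfy (3) and sum to zero. Also $|\Theta^*-\Theta_c|\le\alpha^{-1/2}|\Theta_c\Theta_c^\top-\alpha I|$. Gaussian moments therefore give
$$\mathbb E|\Theta-\Theta^*|^2+\mathbb E\sum_h|\theta_h(0)|^4\le Cn^4/H .$$

Let $\theta^*(t)$ be the exact solution of the linear model started at $\Theta^*$, and put $\eta=\theta-\theta^*$. By Markov's inequality, with probability at least $1-1/n$,
$$|\eta(0)|^2\le\mathrm{poly}/H,\qquad \max_h|\theta_h^*(0)|\le\mathrm{poly}\cdot H^{-1/4}.$$
We work on this event.

By (A1) and (A4), for all $t'\le t$,
$$\exp\Big(2\int_{t'}^t(\bar r-\lambda)\Big)=\frac{m(t)}{m(t')}\le Cn\log n. \tag{A10}$$
This bound on the total amplification is what keeps $H$ polynomial. All heads of $\theta^*$ evolve by the same linear map, whose norm is controlled by (A10). Hence, at all times,
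$$\sum_h\theta_h^*=0,\qquad |\theta^*|\le\mathrm{poly},\qquad \sum_h|\theta_h^*|^3\le\mathrm{poly}\cdot H^{-1/4}.$$

**Stability.** For a given prompt, decompose the logits as
$$z(\theta)=\mathcal A\theta+\mathcal B(\theta,\theta)+\mathcal R(\theta),$$
where $\mathcal B$ is the symmetric bilinear map that gives (1). For linear attention, $\mathcal A=\mathcal R=0$. For (7), use $4/(1+e^{-x})=2+x+\chi(x)$, where $\chi(0)=0$ and $|\chi'(x)|\le|x|$. Then $\mathcal A\theta=2\sum_hp_hy_1$.

In both cases $\mathcal A\theta^*=0$ and $|\mathcal B(\eta,\eta)|\le|\eta|^2$, and
$$|\mathcal R(\theta)|+|D\mathcal R(\theta)\eta|\le C\sum_h\big(|\theta_h^*|^3+|\eta_h|^3\big)\le\mathrm{poly}\cdot H^{-1/4}+C|\eta|^3. \tag{A11}$$

Let $z^*=\mathcal B(\theta^*,\theta^*)$. Define the residuals $\delta=y_q-\operatorname{softmax}(z)$ and $\delta^*=y_q-\operatorname{softmax}(z^*)$. We have
$$Dz(\theta)\eta=z-z^*+\xi,\qquad \xi=\mathcal B(\eta,\eta)+D\mathcal R(\theta)\eta-\mathcal R(\theta).$$
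Subtracting the two flows, with $\mathbb E$ taken over training prompts,
$$\tfrac12\tfrac d{dt}|\eta|^2+\lambda|\eta|^2=n^2\,\mathbb E\langle\delta-\delta^*,z-z^*+\xi\rangle+n^2\,\mathbb E\langle\delta^*,\mathcal A\eta+2\mathcal B(\eta,\eta)+D\mathcal R(\theta)\eta\rangle .$$
We bound the terms as follows.

- Softmax is the $1$-Lipschitz gradient of a convex function. So $\langle\delta-\delta^*,z-z^*\rangle\le-|\delta-\delta^*|^2$, and the first inner product is at most $|\xi|^2/4$.
- The residual $\delta^*=r_s\Pi y_q$ has mean zero over the query, and $\mathcal A\eta$ does not depend on the query. So $\mathbb E\langle\delta^*,\mathcal A\eta\rangle=0$.
- The calculation behind (A3) gives $n^2\,\mathbb E\langle\delta^*,2\mathcal B(\eta,\eta)\rangle=\sum_h\langle\eta_h^\circ,\pi(M)\eta_h^\circ\rangle\le\bar r|\eta|^2$.

Using (A11) and $|\delta^*|\le1$, we obtain, as long as $|\eta|\le1$,
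$$\tfrac d{dt}|\eta|^2\le2(\bar r-\lambda)|\eta|^2+\mathrm{poly}\cdot\big(H^{-1/4}+|\eta|^3\big).$$
While $t\le t_1$ and $|\eta|^2\le H^{-1/5}$, we have $|\eta|^3\le H^{-1/4}$. Then (A10) gives $|\eta|^2\le\mathrm{poly}\cdot H^{-1/4}<H^{-1/5}$. By continuity, $|\eta|\le H^{-1/10}$ throughout $[0,t_1]$. Consequently,
$$|z-z^*-\mathcal A\theta|\le\mathrm{poly}\cdot H^{-1/10}. \tag{A12}$$

The centred weights of $\theta^*$ have squared norm $2n(n-1)\nu\ge cn$, so the claim about $\mathrm{Dist}^2$ follows. The cross-entropy is Lipschitz in the logits, so the proof is complete for linear attention.

**The constant part of softmax.** For (7), it remains to control $\bar p=\Pi\sum_hp_h$. Indeed, $\mathcal A\theta$ differs from $2\bar py_1$ by a multiple of $\mathbf 1$, which does not affect the loss.

The coefficients of $p_hy_1$ in (7) sum to $2H+O(\sqrt H|\theta|)$. Therefore
$$\tfrac12\tfrac d{dt}|\bar p|^2\le n^2H\,\mathbb E\langle\delta,2\bar py_1\rangle+\mathrm{poly}\cdot\sqrt H\,|\bar p| .$$
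By (A12), up to an error of size $\mathrm{poly}\cdot H^{-1/10}$,
$$\delta=\delta^*-\big[\operatorname{softmax}(z^*+2\bar py_1)-\operatorname{softmax}(z^*)\big].$$
As before, $\mathbb E\langle\delta^*,\bar py_1\rangle=0$.

By (A4), every softmax probability is at least $n^{-C}$ within distance $1$ of $z^*$. Integrating the Hessian of log-sum-exp along a segment gives, for $x\perp\mathbf 1$,
$$\langle\operatorname{softmax}(z^*+x)-\operatorname{softmax}(z^*),x\rangle\ge n^{-C}\min(|x|^2,|x|).$$
The label $y_1$ is a uniform basis vector, so $|\bar py_1|\ge|\bar p|/\sqrt n$ with probability at least $1/n$. Combining these estimates, whenever $\bar p\neq0$,
$$\tfrac d{dt}|\bar p|\le-\frac H{\mathrm{poly}}\min(|\bar p|,1)+\mathrm{poly}\cdot H^{9/10}.$$

Above a threshold of size $\mathrm{poly}\cdot H^{-1/10}$, the right side is at most $-H^{9/10}$. Since $|\bar p(0)|\le\mathrm{poly}\cdot\sqrt H$, the norm $|\bar p|$ reaches this threshold before $t=1$ and does not exceed it afterwards. Together with (A12), this proves the claim for every $\mathcal L_g$. ∎
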